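# Identification without Probing in Offset-Free Adaptive Koopman Control of Plants That Drift under the Invariant Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a constant reference, an adaptive controller sees a nonlinear plant only along the graph of its feedback law. The invariant-prior estimator is known to keep its error bounded in this situation, and we show when it also identifies the plant. We assume that the Koopman operator follows the Gaussian model for which the estimator is the Kalman filter, with drift variance $\varepsilon\to0$. The controller is any smooth offset-free law, and no probing is added. Consider the times at which the estimated steady-state target is uniformly regular and the regressor is bounded. Outside a vanishing fraction of all times, the $j$-th derivatives of the plant at the operating point then have error variance at most $\varepsilon^{2^{-j-1}-o(1)}$. For analytic dictionaries, even infinite ones, the whole operator is identified at these times. Every exponent is attained with a bounded state dictionary, a polynomial input dictionary and a controller that applies the target input. If the plant in that loop is constant and the limiting target is regular, the second derivative is never learned.

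## 1 Introduction

An adaptive predictive controller spends much of its time holding a constant reference. Its data then lie on the graph of the feedback law, and a model error that vanishes on this graph is invisible. Such errors matter, because the optimizer evaluates the model away from the graph and the next maneuver leaves it. This is the closed-loop identifiability problem (Gustavsson et al., 1977; Becker et al., 1985). Drift appears to offer no help. It moves the operating point, but by the time this point has moved appreciably, the plant has changed by a comparable amount.

Most available results either require excitation or give up identification. Tracking bounds for the Kalman filter assume a conditional excitation property (Guo, 1990). Consistency is usually secured by added noise, both for linear plants (Simchowitz and Foster, 2020; Oveissi and Goel, 2026) and for analytic dictionaries (Musavi et al., 2026). Without excitation, certainty-equivalent designs give stability and tracking guarantees for time-varying plants, but do not recover the model (Meyn and Caines, 1987; Bartos et al., 2025; Köhler, 2026). Two results point the other way. Lai and Robbins (1981) showed that a stochastic approximation scheme reveals the slope of a fixed regression function at its root. Keskin and Zeevi (2018) showed that a suitably drifting sensitivity parameter can escape incomplete learning.

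Lazar (2026) adapts generalized Koopman (GeKo) predictors by back-to-the-prior forgetting (Van Vaerenbergh et al., 2012; Chiuso et al., 2026), using a matrix normal invariant prior. The error of this *invariant-prior estimator* (IPE) is input-to-state stable for every regressor sequence. As that paper points out, this is a boundedness property. It leaves open what the closed loop learns.

In this paper we answer that question for slowly drifting plants that follow the working model of the IPE, with known noise and prior parameters. The results hold in probability, at times when the estimated target is regular and the regressor is bounded. Our contributions are the following. *(i)* For every smooth offset-free controller, we prove that all derivatives of the plant at the operating point are learned, and that each further order costs at most a square root in the variance. *(ii)* For analytic dictionaries we deduce that the whole operator is identified, with no rank condition on the closed-loop regressors and no truncation of the dictionary. *(iii)* For a class of GeKo loops that apply the target input, we prove that all exponents are exact and that derivatives beyond the first are not learned without drift.

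## 2 Preliminaries

Let $\mathcal H$ be $\mathbb R^p$ or $\ell^2$, and let $\varphi:\mathbb R^n\times\mathbb R^m\to\mathcal H$ be a $C^\infty$ dictionary whose first entry is one. A GeKo dictionary has the form $\varphi(x,u)=\Psi_x(x)\otimes\Psi_u(u)$, where both factors have first entry one. The vector $x$ may be the physical or the lifted state. An *operator* is a matrix with $n$ rows in $\mathcal H$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm.

The plant follows the working model of Lazar (2026):
$$x_{k+1}=\Theta_k\varphi_k+\sigma_k\xi_k,\qquad \varphi_k=\varphi(x_k,u_k),\qquad \sigma_k^2=\sigma^2(1+|\varphi_k|^2),\tag{1}$$
$$\Theta_{k+1}=\Theta_0+\rho(\Theta_k-\Theta_0)+\sqrt\varepsilon\,W_k,\qquad \varepsilon=1-\rho^2.\tag{2}$$
Here $\Theta_0$ is the offline operator, $\sigma>0$ and $x_1$ is given. The variables $\xi_k\sim\mathcal N(0,U)$, $W_k\sim\mathcal{MN}(0,U,Q)$ and $\Theta_1\sim\mathcal{MN}(\Theta_0,U,qQ)$ are independent, where $\mathcal{MN}$ denotes the matrix normal law. The row covariance $U$ is positive definite, and the column covariance $Q$ is positive definite with finite trace. The number $q\in(0,1]$ describes the initial accuracy of $\Theta_0$, and Lazar (2026) takes $q=1$.

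The input $u_k$ is a function of $x_1,\dots,x_k$, and $\mathbb E_k$ denotes expectation given these states. We let $\rho\uparrow1$ with all other data fixed. The constants $c>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend neither on $\varepsilon$ nor on time.

### 2.1 The invariant-prior estimator in innovation form

Starting from $M_1=\Theta_0$ and $P_1=qQ$, the IPE computes
$$S_k=\sigma_k^2+\langle\varphi_k,P_k\varphi_k\rangle,\qquad g_k=\frac{P_k\varphi_k}{\sqrt{S_k}},\qquad \eta_k=\frac{x_{k+1}-M_k\varphi_k}{\sqrt{S_k}},$$
$$M_{k+1}=\Theta_0+\rho(M_k+\eta_kg_k^{\mathsf T}-\Theta_0),\qquad P_{k+1}=\rho^2(P_k-g_kg_k^{\mathsf T})+\varepsilon Q.\tag{3}$$
Given $x_1,\dots,x_k$, the law of $\Theta_k$ is $\mathcal{MN}(M_k,U,P_k)$ and that of $\eta_k$ is $\mathcal N(0,U)$ (Lazar, 2026, Sec. 3). The same proof applies in $\ell^2$, since each step conditions on a finite-dimensional Gaussian vector. Thus, for any $w\in\mathcal H$ known at time $k$,
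$$\mathbb E_k|(\Theta_k-M_k)w|^2=\langle w,P_kw\rangle\operatorname{tr}U,\qquad \mathbb E_k|\Theta_k-M_k|^2=\operatorname{tr}P_k\operatorname{tr}U.\tag{4}$$
Induction in (3), and summation of traces, give
$$0\preceq P_k\preceq Q,\qquad P_k\preceq P_l+\varepsilon(k-l)Q\quad(l\le k),\qquad \rho^2\sum_{k\le T}|g_k|^2\le(1+\varepsilon T)\operatorname{tr}Q.\tag{5}$$

Since $M_k=\mathbb E_k\Theta_k$, we have $\mathbb E|M_k-\Theta_0|^2\le\operatorname{tr}U\operatorname{tr}Q$. The same bound holds for any set of columns, with the corresponding part of $\operatorname{tr}Q$. Hence the laws of $M_k$ are tight, uniformly in $k$ and $\varepsilon$.

## 3 Identification in offset-free loops

We use only one property of the controller: at the steady state that its model assigns to the reference, it applies the corresponding steady-state input. This is the purpose of the target calculation in offset-free predictive control (Pannocchia and Rawlings, 2003).

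**Definition 1 (Offset-free controller).** Fix $C\in\mathbb R^{m\times n}$ and a reference $y^r\in\mathbb R^m$. A *regular target* on an open set $\mathcal M$ of operators is a $C^\infty$ map $s=(x^s,u^s):\mathcal M\to\mathbb R^{n+m}$ such that $s(M)$ is a zero, with nonsingular Jacobian, of
$$(x,u)\mapsto\big(M\varphi(x,u)-x,\ Cx-y^r\big).\tag{6}$$
A controller is *offset-free* if there is a $C^\infty$ map $\kappa$, defined on an open neighborhood $\mathcal O$ of $\{(x^s(M),M):M\in\mathcal M\}$, such that $\kappa(x^s(M),M)=u^s(M)$ and $u_k=\kappa(x_k,M_k)$ whenever $(x_k,M_k)\in\mathcal O$. Outside $\mathcal O$ the input is arbitrary.

**Definition 2 (Regulating times).** Fix a closed set of operators $\mathcal C\subset\mathcal M$ and $R>0$. A time $k$ is *regulating* if $M_k\in\mathcal C$ and $|\varphi_k|\le R$. Let $T=T(\varepsilon)\ge1/\varepsilon$, let $K$ be uniform on $\{1,\dots,T\}$ and independent of the loop, and let $\mathcal G$ be the event that $K$ is regulating. We write $Y\prec\varepsilon^a$ if
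$$\mathbb P\big(\mathcal G\cap\{Y>\varepsilon^{a-\delta}\}\big)\to0\quad\text{as }\varepsilon\to0,\text{ for every }\delta>0.$$

This probability is the expected fraction of times that are regulating and violate the bound. By (5) and Markov's inequality,
$$|g_K|^2+\mathbb E_K|g_{K+1}|^2\prec\varepsilon.\tag{7}$$
From now on the controller is offset-free. We put
$$a_j=2^{-j-1},\qquad \psi(M)=\varphi(s(M)),\qquad \psi_k=\psi(M_k).$$
The first lemma shows that an innovation which changes the prediction at the target moves the input in every direction.

**Lemma 1 (Response of the input).** There is a continuous map $J:\mathcal M\to\mathbb R^{m\times n}$, everywhere of rank $m$, such that
$$D_M\kappa(x^s(M),M)[\eta g^{\mathsf T}]=\langle\psi(M),g\rangle\,J(M)\eta\qquad\text{for all }\eta\in\mathbb R^n,\ g\in\mathcal H.$$

*Proof.* Let $\mathcal J$ be the Jacobian of (6) at $s(M)$. Implicit differentiation gives $Ds[\eta g^{\mathsf T}]=-\langle\psi,g\rangle\mathcal J^{-1}(\eta,0)$. Differentiating $\kappa(x^s(M),M)=u^s(M)$ gives $D_M\kappa=Du^s-\partial_x\kappa\,Dx^s$. Hence the formula holds with $J\eta=[\,\partial_x\kappa\ \ {-I}\,]\mathcal J^{-1}(\eta,0)$. The vectors $\mathcal J^{-1}(\eta,0)$ fill the subspace $\{(x,u):Cx=0\}$. This subspace contains $\{0\}\times\mathbb R^m$, so $J$ is onto. ∎

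**Lemma 2 (Covariance floor).** For small $\varepsilon$ and all $k$, it holds that $P_k\succeq c\sqrt\varepsilon\,Q$.

*Proof.* Let $b=\|Q\|/\sigma^2$ and $a=\sqrt{\varepsilon/(2b)}$, with $\varepsilon$ so small that $a\le q/2$. The measurement update is monotone in $P_k$, because
$$\langle w,(P_k-g_kg_k^{\mathsf T})w\rangle=\min_{t\in\mathbb R}\big\{\langle w-t\varphi_k,P_k(w-t\varphi_k)\rangle+t^2\sigma_k^2\big\}.$$
By the Cauchy–Schwarz inequality, the update of $aQ$ is at least $a(1-ab)Q$. Thus $P_k\succeq aQ$ implies $P_{k+1}\succeq(a-a^2b+\varepsilon(1-a))Q\succeq aQ$. ∎

**Lemma 3 (Interpolation).** For every multi-index $\beta$ and every $\theta\in(0,1)$ there is an integer $N$ with the following property. Let $f$ map a fixed ball in $\mathbb R^n$, centered at $x_0$, into a Hilbert space, and let its derivatives of orders $0,\dots,N$ be bounded by a fixed constant. Then $|\partial^\beta f(x_0)|\lesssim\|f\|_{L^2}^{1-\theta}$.

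*Proof.* Compare $f$ with its Taylor polynomial of degree $N-1$ on a concentric ball of radius $t$. Equivalence of norms on polynomials gives $|\partial^\beta f(x_0)|\lesssim t^{-|\beta|}(t^{-n/2}\|f\|_{L^2}+t^N)$. Take $t=c\|f\|_{L^2}^{1/(N+n/2)}$ and $N$ large. ∎

The next lemma is the source of the square root. It states that a process with drift of order $\varepsilon$ cannot stay small unless its martingale increments are small.

**Lemma 4 (Noise of a small process).** Let $w$ be a $C^2$ map from operators to $\mathcal H$ that is bounded together with its first two derivatives. Put $Z_k=P_kw(M_k)$, and define the linear map $N_k$ by $N_k\eta=P_kDw(M_k)[\eta g_k^{\mathsf T}]$. For small $\varepsilon$, all $T\ge1/\varepsilon$ and all $b>0$,
$$\sum_{k=1}^{T+1}\mathbb E\big[|N_k|^2;\ |Z_k|\le b,\ |g_k|\le b\big]\lesssim b\,\varepsilon T.$$

*Proof.* By (3) and Taylor's formula, $Z_{k+1}=Z_k+N_k\eta_k+r_k$, where
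$$|r_k|\lesssim|g_k|^2(1+|\eta_k|^2)+\varepsilon\big(1+|\eta_k|+|M_k-\Theta_0|\big).$$
By (5), $\sum_{k\le T+1}\mathbb E|r_k|\lesssim\varepsilon T$.

The function $F(Z)=(b^2+|Z|^2)^{1/2}$ is $1$-Lipschitz, and its Hessian is at least $b^2F^{-3}I$. Therefore
$$F(Z_k+N_k\eta)-F(Z_k)-\langle\nabla F(Z_k),N_k\eta\rangle$$
is always nonnegative. It is at least $c|N_k\eta|^2/b$ if $|Z_k|\le b$, $|g_k|\le b$ and $|\eta|\le1$. Integrating over $\eta_k$ yields
$$\mathbb E_kF(Z_{k+1})\ge F(Z_k)+\frac cb|N_k|^2\,\mathbf 1\{|Z_k|\le b,\ |g_k|\le b\}-\mathbb E_k|r_k|.$$
Take expectations, sum over $k$, and use $F(Z_{T+2})-F(Z_1)\lesssim1\le\varepsilon T$. ∎

To separate derivatives along the graph of the feedback law from derivatives across it, define
$$w_{\alpha\beta}(M)=\partial_x^\beta\big[(\partial_u^\alpha\varphi)(x,\kappa(x,M))\big]\Big|_{x=x^s(M)}.$$

**Theorem 1 (Square-root cascade).** Consider (1)–(3) with any offset-free controller. For all multi-indices $\alpha$ and $\beta$,
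$$|P_Kw_{\alpha\beta}(M_K)|\prec\varepsilon^{a_{|\alpha|}}.\tag{8}$$
Consequently, if $w$ is any partial derivative of order $j$ of $\varphi$ at the target $s(M_K)$, then
$$\langle w,P_Kw\rangle\prec\varepsilon^{a_j}\qquad\text{and}\qquad|(\Theta_K-M_K)w|^2\prec\varepsilon^{a_j}.$$

*Proof.* By tightness, we may assume that $\mathcal C$ is compact. Choose $r_0>0$ such that the compact set $\{(x,M):M\in\mathcal C,\ |x-x^s(M)|\le2r_0\}$ lies in $\mathcal O$. Each derivative of $v(x,M):=\varphi(x,\kappa(x,M))$ is bounded near this set. After multiplication by a smooth cutoff that equals one near $\mathcal C$, each $w_{\alpha\beta}$ satisfies the hypothesis of Lemma 4.

We work on $\mathcal G$. Let $B$ and $B'$ be the balls of radii $2r_0$ and $r_0$ about $x^s(M_K)$. Given the data up to time $K$, quantities with index $K+1$ are functions of $x=x_{K+1}$. A bound "on $B$" or "on $B'$" refers to their supremum over that ball.

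*Step 1: derivatives along the graph.* The state $x_{K+1}$ is conditionally Gaussian, with bounded mean and covariance $S_KU$, where $\sigma^2\le S_K\lesssim1$. Its density is therefore at least $c$ on $B$, and $|\eta_K|\lesssim1$ on $B$. By (3), on $B$,
$$|M_{K+1}-M_K|\lesssim|g_K|+\varepsilon,\qquad\|P_{K+1}-P_K\|\lesssim|g_K|^2+\varepsilon.\tag{9}$$
If $|g_K|+\varepsilon\le c$, then on $B$ we have $\varphi_{K+1}=v(x,M_{K+1})$, $\sigma^2\le S_{K+1}\lesssim1$ and
$$\sqrt{S_{K+1}}\,g_{K+1}=P_Kv(x,M_K)+O(|g_K|+\varepsilon).$$
It follows that
$$\int_B|P_Kv(x,M_K)|^2dx\lesssim\mathbb E_K|g_{K+1}|^2+|g_K|^2+\varepsilon^2.\tag{10}$$
This also holds if $|g_K|+\varepsilon>c$, because the left side is bounded.

By (7), (10) and Lemma 3, every $x$-derivative of $P_Kv(x,M_K)$, including that of order zero, is $\prec\varepsilon^{1/2}$ on $B'$. This proves (8) for $\alpha=0$. It also gives $|g_{K+1}|\prec\varepsilon^{1/2}$ on $B'$.

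*Step 2: the next innovation moves the input.* Put $h=\langle\psi_{K+1},g_{K+1}\rangle$ and $f(x)=\langle\psi_K,P_Kv(x,M_K)\rangle$. The function $\langle\psi,Q\psi\rangle$ is continuous and positive on $\mathcal C$, and $v(x^s(M_K),M_K)=\psi_K$. Hence Lemma 2 gives $f(x^s(M_K))\ge c\sqrt\varepsilon$. By Lemma 3, $\int_{B'}f^2\gtrsim\varepsilon^{1+\delta}$ for every $\delta>0$.

Write $\Delta\psi=\psi_{K+1}-\psi_K$ and $\Delta v=\varphi_{K+1}-v(x,M_K)$. On $B'$,
$$\sqrt{S_{K+1}}\,h-f=\langle\Delta\psi,P_Kv\rangle+\langle P_K\psi_K,\Delta v\rangle+\langle\Delta\psi,P_K\Delta v\rangle+O(\|P_{K+1}-P_K\|).$$
By (9) and Step 1, each term on the right is $\prec\varepsilon$ in absolute value. Thus, for every $\delta>0$, on $\mathcal G$ and outside an event of vanishing probability,
$$\mathbb E_K[h^2;\ x_{K+1}\in B']\ge\varepsilon^{1+\delta}.\tag{11}$$

*Step 3: one more derivative across the graph.* Assume (8) for a given $\alpha$ and all $\beta$, and put $a=a_{|\alpha|}\le1/2$. Let $Y_\beta$ be the matrix with columns $P_Kw_{\alpha+e_l,\beta}(M_K)$, $l=1,\dots,m$. We prove $|Y_\beta|\prec\varepsilon^{a/2}$ by induction on $|\beta|$.

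By (9), each vector $P_Kw_{\alpha'\beta'}(M_K)$ changes by $\prec\varepsilon^{1/2}$ on $B'$ when $K$ is replaced by $K+1$. Apply Lemma 4 with $w=w_{\alpha\beta}$ and $b=\varepsilon^{a-\delta}$. Outside an event of vanishing probability that is determined at time $K$, both $|Z_{K+1}|$ and $|g_{K+1}|$ are at most $b$ on $B'$. Since $\delta$ is arbitrary, Lemma 4 and Markov's inequality give
$$\mathbb E_K\big[|N_{K+1}|^2;\ x_{K+1}\in B'\big]\prec\varepsilon^{1+a}.\tag{12}$$

The chain rule and the Leibniz rule give
$$Dw_{\alpha\beta}[\Delta]=\sum_{i=1}^nw_{\alpha,\beta+e_i}\,Dx^s_i[\Delta]+\sum_{l=1}^m\sum_{\beta'\le\beta}\binom{\beta}{\beta'}w_{\alpha+e_l,\beta'}\;\partial_x^{\beta-\beta'}D_M\kappa_l[\Delta].$$
Evaluate this at $M_{K+1}$ with $\Delta=\eta g_{K+1}^{\mathsf T}$, $|\eta|\le1$, and multiply by $P_{K+1}$. On $B'$, the first sum is $\prec\varepsilon^{a+1/2}$ by the hypothesis on $\alpha$. The terms with $\beta'\ne\beta$ are $\prec\varepsilon^{(a+1)/2}$ by the induction on $|\beta|$. The terms with $\beta'=\beta$ are given by Lemma 1. Hence
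$$\big|N_{K+1}-h\,Y_\beta J(M_{K+1})\big|\prec\varepsilon^{(1+a)/2}\quad\text{on }B'.$$
The matrix $J$ has a bounded right inverse near $\mathcal C$, and $Y_\beta$ is known at time $K$. Therefore (12) yields
$$|Y_\beta|^2\;\mathbb E_K[h^2;\ x_{K+1}\in B']\prec\varepsilon^{1+a}.$$
Dividing by (11) gives $|Y_\beta|\prec\varepsilon^{a/2}$. This completes both inductions and proves (8).

Finally, the $w_{\alpha\beta}$ are the derivatives of $\varphi$ at the target in the coordinates $(x,u-\kappa(x,M))$. A derivative of order $j$ in $(x,u)$ is thus a combination, with bounded coefficients, of those with $|\alpha|+|\beta|\le j$. This gives the variance bound, and (4) gives the error bound. ∎

Theorem 1 requires no analyticity. It shows that the loop learns the Jacobian, the Hessian and all higher derivatives of the plant at its operating point. For analytic dictionaries these determine the operator.

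**Theorem 2 (Identification of the operator).** Consider (1)–(3) with any offset-free controller.

*(i)* Suppose that, for each $z\in\mathcal H\setminus\{0\}$, the function $\langle z,\varphi\rangle$ is real analytic on $\mathbb R^{n+m}$ and not identically zero. Then, for every $\theta>0$,
$$\mathbb P\big(\mathcal G\cap\{\operatorname{tr}P_K+|\Theta_K-M_K|^2>\theta\}\big)\to0.$$

*(ii)* Let $\varphi=\Psi_x\otimes\Psi_u$ be finite, and let the entries of $\Psi_x$ be analytic and linearly independent. Suppose that the derivatives of $\Psi_u\in\mathbb R^{n_v}$ of orders $0,\dots,d$ span $\mathbb R^{n_v}$ at $u^s(M)$, for every $M\in\mathcal C$. Then $\operatorname{tr}P_K+|\Theta_K-M_K|^2\prec\varepsilon^{a_d}$.

*Proof.* Again take $\mathcal C$ compact. By (4), it suffices to bound $\operatorname{tr}P_K$.

*(i)* By analyticity, no nonzero vector is orthogonal to all derivatives of $\varphi$ at a point. These derivatives therefore span a dense subspace. Fix a coordinate vector $e_i$ and $\theta'>0$. Each operator in $\mathcal C$ has a neighborhood on which one fixed finite combination of the derivatives of $\varphi$ at $s(M)$ is within $\theta'$ of $e_i$. A finite subcover and (8) give $|P_Ke_i|\le\theta'\|Q\|+o(1)$ in probability on $\mathcal G$. Hence $|P_Ke_i|\to0$ in probability on $\mathcal G$. By (5),
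$$\operatorname{tr}P_K\le\sum_{i\le N}|P_Ke_i|+\sum_{i>N}Q_{ii},$$
and the last sum is arbitrarily small for large $N$.

*(ii)* Fix $M\in\mathcal C$, and let $z$ be orthogonal to all $w_{\alpha\beta}(M)$ with $|\alpha|\le d$. Write $\langle z,\varphi(x,u)\rangle=\langle\zeta(x),\Psi_u(u)\rangle$. For $|\alpha|\le d$, the functions $\langle\zeta(x),\partial^\alpha\Psi_u(\kappa(x,M))\rangle$ vanish to infinite order at $x^s(M)$. By the spanning hypothesis, so does $\zeta$. Since $\zeta$ is analytic, $\zeta=0$, and thus $z=0$. Hence $p$ of these vectors $w_{\alpha\beta}$ form a basis at $M$, and also near $M$. A finite subcover and (8) complete the proof. ∎

At regulating times the predictor is thus asymptotically exact on every compact set of states and inputs, including inputs that the loop never applies.

The condition $M_k\in\mathcal C$ can be checked online. If the regressors are bounded by $R$ and $\mathcal C$ contains the ball of radius $r$ about $\Theta_0$, then $\mathbb P(\mathcal G)\ge1-\operatorname{tr}U\operatorname{tr}Q/r^2$. The next result replaces the condition on the estimate by one on the true plant. It allows a large $Q$, provided that the offline model is accurate initially.

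**Corollary 1 (Identification persists while the plant is regular).** In the setting of Theorem 2*(i)*, suppose that $|\varphi_k|\le R$ always. Let $\mathcal C_0$ be a closed set that contains $\Theta_0$ and whose closed $r$-neighborhood $\mathcal C$ lies in $\mathcal M$. Let $\tau$ be the first time at which $\Theta_k\notin\mathcal C_0$, and let $T=\lceil T_0/\varepsilon\rceil$ with $T_0\ge1$ fixed. For every $\theta>0$,
$$\liminf_{\varepsilon\to0}\mathbb P\big(\operatorname{tr}P_k\le\theta\ \text{ for all }\theta/\varepsilon\le k<\min(\tau,T)\big)\ge1-\frac{q\operatorname{tr}U\operatorname{tr}Q}{r^2}.$$

*Proof.* Let $\nu$ be the first time at which $M_k\notin\mathcal C$. Suppose that $\operatorname{tr}P_k>\theta$ for some $k$ with $\theta/\varepsilon\le k\le\min(\nu,T)$. By (5), $\operatorname{tr}P_l>\theta/2$ at $c/\varepsilon$ or more earlier times $l$, all of them regulating. By Theorem 2*(i)*, the expected number of such times is $o(1/\varepsilon)$. Hence this event has vanishing probability.

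For $k\le\theta/\varepsilon$ we have $P_k\preceq(q+\theta)Q$. Since $\theta$ is arbitrary, $\limsup\mathbb E[\operatorname{tr}P_\nu;\ \nu\le T]\le q\operatorname{tr}Q$. If $\nu<\tau$, then $|\Theta_\nu-M_\nu|>r$. Thus (4) gives $\limsup\mathbb P(\nu<\tau,\ \nu\le T)\le q\operatorname{tr}U\operatorname{tr}Q/r^2$, which proves the claim. ∎

**Remark 1 (Relation with previous works).** The use of the conditional Gaussian law in closed loop is the Bayesian embedding of Kumar (1990). Lemma 4 is proved like Tanaka's formula and plays the role of the lemma of Norris (1986). Step 3 imitates the induction in the probabilistic proof of Hörmander's theorem, and Lemma 3 is a standard interpolation inequality. Here the bracket condition is supplied by the offset-free property. To our knowledge, no published result identifies all derivatives of a nonlinear plant at a constant reference without added excitation.

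**Remark 2 (Scope).** The theorems require the filter to match the model (1)–(2). They make no claim at non-regulating times, and they do not assert closed-loop stability. For $T\lesssim1/\varepsilon$, one may add to (2) an unmodeled term $\varepsilon b_k$, where $b_k$ depends on the past and $|U^{-1/2}b_kQ^{-1/2}|$ is bounded. The Gaussian likelihood ratio then has a bounded second moment. Events of vanishing probability remain so, and the bounds in Theorems 1 and 2 persist.

### 3.1 Adaptive GeKo predictive control

Suppose that $u^s(M)$ lies in the interior of the input box $\mathcal U$ for $M\in\mathcal M$. Consider the controller that applies the first input of a minimizer of
$$\sum_{i=1}^H|C\hat x_i-y^r|_{Q_i}^2+\sum_{i=0}^{H-1}|\hat u_i-u^s(M_k)|_{R_u}^2,\qquad \hat x_{i+1}=M_k\varphi(\hat x_i,\hat u_i),\quad \hat x_0=x_k,\quad \hat u_i\in\mathcal U,$$
with $Q_i\succeq0$ and $R_u\succ0$. When $x$ is the lifted state, this is the problem of Lazar (2026), with the input reference computed from (6) and no penalty on input increments.

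For $x_k=x^s(M_k)$, the constant sequence $u^s(M_k)$ has zero cost and a positive definite Hessian. For nearby states the optimal cost is small, so $R_u\succ0$ forces every minimizer to be close to that sequence. By the implicit function theorem, the minimizer is unique and smooth there. The controller is therefore offset-free for every horizon and all such weights.

In Theorem 2*(ii)*, the bilinear dictionary $\Psi_u=(1,u)$ has $d=1$ and gives the exponent $1/4$. The dictionary $(1,u,\tanh3u)$, which Lazar (2026) uses for a power system, has $d=2$ at $u^s\ne0$ and gives $1/8$.

## 4 Sharpness and the role of drift

In this section the dictionary is finite, and $y$ denotes the first component of the input. We put
$$v_i=\varepsilon^{a_i},\qquad L_i=\lceil v_i/\varepsilon\rceil,$$
so that $v_0=\sqrt\varepsilon$ and $v_{i+1}=\sqrt{v_i}$. We first show, for any controller, that an input which moves no faster than the plant cannot improve on Theorem 1.

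**Lemma 5 (Information in a slowly moving input).** Let the span of the dictionary contain $1,y,\dots,y^j$, and let $\Lambda\ge1$ and $k_1>(j+1)L_j$. Suppose that, on the interval $[k_1-(j+1)L_j,\,k_1]$, we have $|y_k|\lesssim1$ and
$$|y_k-y_l|\le\Lambda\sqrt{v_i}\quad\text{whenever }|k-l|\le L_i,\qquad 0\le i<j.$$
Then $\langle w,P_{k_1}w\rangle\gtrsim\Lambda^{-2j}v_j$, where $w=\partial_y^j\varphi$ is evaluated at any point.

*Proof.* For any vectors $z_k\in\mathbb R^p$,
$$|z_{k+1}|^2_{P_{k+1}^{-1}}\le|z_k|^2_{P_k^{-1}}+\frac{\langle z_k,\varphi_k\rangle^2}{\sigma_k^2}+\frac{|z_{k+1}-\rho z_k|^2_{Q^{-1}}}{\varepsilon}.\tag{13}$$
This follows from $(P_k-g_kg_k^{\mathsf T})^{-1}=P_k^{-1}+\varphi_k\varphi_k^{\mathsf T}/\sigma_k^2$ and the inequality $|a+b|^2_{(A+B)^{-1}}\le|a|^2_{A^{-1}}+|b|^2_{B^{-1}}$ for $A,B\succ0$.

We construct slowly varying polynomials $\pi_k(y)=\sum_{i=0}^jb_{i,k}y^i/i!$ that almost vanish at $y_k$. Set $b_{j,k}=1$. For $i=j-1,\dots,0$, set
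$$\gamma_{i,k}=\sum_{l>i}b_{l,k}\frac{y_k^{\,l-i}}{(l-i)!},\qquad b_{i,k}=-\frac1{L_i}\sum_{k'=k-L_i+1}^k\gamma_{i,k'}.$$
These numbers are bounded, and $\pi_k$ is defined for $k_1-L_j\le k\le k_1$. Moreover, $\pi_k^{(i)}(y_k)=b_{i,k}+\gamma_{i,k}$. We claim that, wherever the terms are defined,
$$|\pi_k^{(i)}(y_k)|\lesssim\Lambda^{j-i}\frac{v_i}{v_j},\qquad|b_{i,k+1}-b_{i,k}|\lesssim\Lambda^{j-i}\frac{\varepsilon}{v_j}.\tag{14}$$

This is clear for $i=j$. Assume it for all indices above $i$, and let $|k-k'|\le L_i$. Changing first the argument, by Taylor's formula, and then the coefficients gives
$$|\gamma_{i,k'}-\gamma_{i,k}|\lesssim\sum_{l>i}|\pi_k^{(l)}(y_k)|\,|y_{k'}-y_k|^{l-i}+\sum_{l>i}|b_{l,k'}-b_{l,k}|\lesssim\Lambda^{j-i}\frac{v_i}{v_j}.$$
Here we used $v_lv_i^{(l-i)/2}\le v_i$ for $l>i$, and $\varepsilon L_i\lesssim v_i$. Averaging over $k'$ gives the first bound in (14). The second follows from $b_{i,k+1}-b_{i,k}=(\gamma_{i,k+1-L_i}-\gamma_{i,k+1})/L_i$.

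Now let $z_k$ represent the function $(1-(k_1-k)/L_j)\pi_k(y)$, using fixed coefficient vectors for the powers of $y$. Then $z_{k_1-L_j}=0$. By (14),
$$\langle z_k,\varphi_k\rangle^2\lesssim\Lambda^{2j}\varepsilon/v_j^2,\qquad|z_{k+1}-\rho z_k|\lesssim\Lambda^j\varepsilon/v_j.$$
Summing (13) over $L_j$ steps gives $|z_{k_1}|^2_{P_{k_1}^{-1}}\lesssim\Lambda^{2j}/v_j$. Since $\langle z_{k_1},w\rangle=1$, the Cauchy–Schwarz inequality completes the proof. ∎

State feedback can supply further excitation, so the exponents need not be exact for every controller. They are exact for the following loops.

**Assumption 1.** The dictionary $\varphi=\Psi_x\otimes\Psi_u$ is finite, and each factor has analytic, linearly independent entries. The factor $\Psi_x$ is bounded, and the span of the entries of $\Psi_u$ contains $1,y,\dots,y^j$. The inputs lie in a compact set, and $u_k=u^s(M_k)$ whenever $M_k\in\mathcal M$.

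Under this assumption the regressors are bounded, and we take $R$ above their bound. Write $V_{j,k}=\langle w,P_kw\rangle$ with $w=\partial_y^j\varphi(s(M_k))$.

If $M$ and $M'$ are sufficiently close and lie in a compact subset of $\mathcal M$, then
$$|s(M)-s(M')|\lesssim|(M'-M)\psi(M)|.\tag{15}$$
Indeed, the map (6) for $M'$ has a nonsingular zero at $s(M')$ and takes the value $((M'-M)\psi(M),0)$ at the nearby point $s(M)$.

**Theorem 3 (The exponents are exact).** Consider (1)–(3) under Assumption 1. For every $\delta>0$,
$$\mathbb P\big(\mathcal G\cap\{V_{j,K}\notin[\varepsilon^{a_j+\delta},\varepsilon^{a_j-\delta}]\}\big)\to0.$$
If $\Psi_u$ consists of all monomials of degree at most $j$, the same holds with $|\Theta_K-M_K|^2$ in place of $V_{j,K}$.

*Proof.* The upper bounds follow from Theorems 1 and 2*(ii)*. For the lower bound we verify the hypothesis of Lemma 5. Take $\mathcal C$ compact, and let $\mathcal C_1\subset\mathcal M$ be a compact neighborhood of it. Put
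$$I=[K-L_{j+1},K],\qquad \ell=\log(1/\varepsilon),\qquad t_k=\langle\psi_k,P_k\psi_k\rangle,\qquad \zeta_k=\Psi_x(x_k).$$
On $\mathcal G$, outside an event of vanishing probability, $K>L_{j+1}$ and the following four properties hold.

*(a)* $M_k\in\mathcal C_1$ for all $k\in I$. Indeed, (5) gives $\mathbb E\sum_{k\in I}|g_k|^2\lesssim\varepsilon L_{j+1}\to0$, and the total effect of forgetting on $M_k$ over $I$ has mean $O(\varepsilon L_{j+1})$. By (3) and Doob's inequality, $\max_{k\in I}|M_k-M_K|\to0$ in probability.

*(b)* $\|P_k\|\le\varepsilon^\mu$ for all $k\in I$, with a fixed $\mu\in(0,1/2)$. By analyticity and compactness, Theorem 2*(ii)* applies on $\mathcal C_1$ with some $d$. Use it at time $K-L_{j+1}$, and then use (5).

*(c)* For all $k,l\in I$,
$$|\Theta_k-\Theta_l|\le\ell\sqrt{\varepsilon|k-l|},\qquad|\Theta_k-M_k|\le\ell\|P_k\|^{1/2},\qquad|(\Theta_k-M_k)\psi_k|\le\ell\sqrt{t_k}.$$
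These are $O(\varepsilon^{-2})$ Gaussian or conditionally Gaussian bounds, and each fails with probability $O(e^{-c\ell^2})$.

*(d)* $\sum_{l=k-L_0}^{k-1}\zeta_l\zeta_l^{\mathsf T}$ has smallest eigenvalue at least $cL_0$ whenever $[k-L_0-1,k]\subset I$. Indeed, if $M_{l-1}\in\mathcal C_1$, the conditional density of $x_l$ is bounded below on the unit ball, where the entries of $\Psi_x$ are linearly independent. Thus $\mathbb E_{l-1}\zeta_l\zeta_l^{\mathsf T}$ is uniformly positive definite. Azuma's inequality for each entry and a union bound give the claim.

By *(a)*–*(c)* and (15), $|u_k-u^s(\Theta_k)|\lesssim\ell\sqrt{t_k}$. Since $u^s$ is locally Lipschitz,
$$|u_k-u_l|^2\lesssim\ell^2\big(t_k+t_l+\varepsilon|k-l|\big),\qquad k,l\in I.\tag{16}$$

It remains to bound $t_k$ uniformly. Fix $k$ as in *(d)* and freeze the realized regressors. Then $P_k$ is the Kalman covariance of a single centered row $\vartheta_k$ that has covariance $P_{k-L_0}$ at time $k-L_0$, evolves as in (2), and is observed through $\langle\vartheta_l,\varphi_l\rangle$ in noise of variance $\sigma_l^2$. Hence $t_k$ is at most the mean square error of any linear estimator of $\langle\vartheta_k,\psi_k\rangle$ in this model.

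By *(d)*, there are weights $|\lambda_l|\lesssim1/L_0$, for $k-L_0\le l<k$, with $\sum_l\lambda_l\zeta_l=\Psi_x(x^s(M_k))$. Apply these weights to the observations. The observation noise contributes $O(1/L_0)$ to the mean square error, and the remaining error is
$$\sum_l\lambda_l\Big(\big\langle\vartheta_k-\vartheta_l,\ \zeta_l\otimes\Psi_u(u_k)\big\rangle+\big\langle\vartheta_l,\ \zeta_l\otimes(\Psi_u(u_k)-\Psi_u(u_l))\big\rangle\Big).$$
With *(b)* and (16), this gives
$$t_k\lesssim\frac1{L_0}+\varepsilon L_0+\varepsilon^\mu\max_{k-L_0\le l<k}|u_k-u_l|^2\lesssim\sqrt\varepsilon+\varepsilon^{\mu/2}\max_{k-L_0\le l\le k}t_l.$$
Start from $t_k\lesssim1$ and iterate this inequality $\lceil1/\mu\rceil$ times. Each iteration discards $O(L_0)$ initial times of $I$, so $t_k\lesssim\sqrt\varepsilon$ on the second half of $I$.

By (16), Lemma 5 now applies with $k_1=K$ and $\Lambda\lesssim\ell$. It gives $V_{j,K}\gtrsim\ell^{-2j}\varepsilon^{a_j}$. Finally, $(\Theta_K-M_K)\partial_y^j\varphi(s(M_K))$ is conditionally $\mathcal N(0,V_{j,K}U)$, which gives the lower bound on $|\Theta_K-M_K|^2$. ∎

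The limit $\rho\uparrow1$ differs from the case $\rho=1$, in which the plant is constant and the IPE is recursive least squares.

**Proposition 1 (No cascade without drift).** Let Assumption 1 hold with $j\ge2$, and let $\rho=1$. Then $M_k$ converges almost surely to a limit $M_\infty$, and $\liminf_kV_{j,k}>0$ almost surely on $\{M_\infty\in\mathcal M\}$.

*Proof.* The martingale $M_k=\mathbb E_k\Theta_1$ converges. Fix a compact set $\mathcal C\subset\mathcal M$. The derivation of (10) applies with $\varepsilon=0$ at every time $k$ with $M_k\in\mathcal C$. Here $v(x,M_k)=\Psi_x(x)\otimes\Psi_u(u_k)$, and the entries of $\Psi_x$ are linearly independent on every ball. Hence, at these times,
$$t_k^2\lesssim|P_k\psi_k|^2\lesssim\mathbb E_k|g_{k+1}|^2+|g_k|^2.$$
By Jensen's inequality, $\mathbb E_k|(M_\infty-M_k)\psi_k|^4\le\mathbb E_k|(\Theta_1-M_k)\psi_k|^4\lesssim t_k^2$. Thus, by (5), the sum of $|(M_\infty-M_k)\psi_k|^4$ over these times is almost surely finite.

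Exhaust $\mathcal M$ by countably many compact sets and use (15). On $\{M_\infty\in\mathcal M\}$ this gives $\sum_k|y_k-y_\infty|^4<\infty$, where $y_\infty$ is the first component of $u^s(M_\infty)$. Let $z$ represent the function $(y-y_\infty)^j/j!$. Since $j\ge2$, the quantity
$$|z|^2_{P_k^{-1}}=|z|^2_{P_1^{-1}}+\sum_{l<k}\langle z,\varphi_l\rangle^2/\sigma_l^2$$
is bounded in $k$. Since $\langle z,\partial_y^j\varphi\rangle=1$, the Cauchy–Schwarz inequality bounds $V_{j,k}$ away from zero. ∎

## 5 Conclusions

We have shown that an offset-free loop excites itself when the plant drifts slowly according to the invariant prior. The innovations that keep the output at its reference move the input irregularly, and this motion reveals the successive derivatives of the plant at regulating times. The variance exponents are at least $1/2,1/4,1/8,\dots$, and they are attained. For analytic dictionaries the IPE therefore identifies the whole Koopman operator without probing, although high-order terms are learned slowly. Mismatched noise or drift covariances, abrupt plant changes and the passage through singular targets remain open.
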